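# EXACT LAWS AND SHARP THRESHOLDS FOR THE TRIVIAL ROWS OF RANDOM PRE-LEONTIEF MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract** In 1968, Veinott partitioned a pre-Leontief matrix by its trivial rows and columns. Nakayama, Anazawa and Iwaki later sorted these partitions into seven categories for matrices with two nonzeros per column. We ask which partition a random matrix has. Let each column produce $\gamma$ units in one row, its owner, and let the column families of different owners be independent. We prove that the set of trivial rows has exactly the same law as in an explicit system with one exponential variable per row. We apply this to columns with $k\ge2$ inputs. 1) If the coefficients form a homogeneous Poisson process, all $m$ rows become nontrivial at a single gain $\gamma^*$. For every $m$, $1/\gamma^*$ is distributed as a sum of $m$ independent Fréchet variables. We also find the asymptotic number of nontrivial columns at $\gamma^*$, and the exact law of the LP optimum under Poisson costs. 2) For a Poisson($\alpha m$) number of uniformly placed columns with arbitrary i.i.d. positive coefficients, the fraction of nontrivial rows jumps from $0$ to an explicit value at a sharp threshold. This holds for all but countably many $\alpha$ above a constant depending on $k$. 3) If $\alpha\to\infty$ and the coefficients have distribution function $\sim\kappa t$ at $0$, the threshold is asymptotic to $(k!/\alpha)^{1/k}/(\kappa\Gamma(1-1/k))$.

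**Keywords:** Linear programming, pre-Leontief and Leontief matrices, random matrix, phase transition

## 1. Introduction

This paper studies Veinott's partition of a random pre-Leontief matrix. A matrix $A$ is *pre-Leontief* if no column has two positive components. Following Veinott [15], row $i$ is *nontrivial* if some $x\ge0$ with $Ax\ge0$ has $(Ax)_i>0$. A column is *nontrivial* if some such $x$ is positive on it. The matrix is *Leontief* if all rows are nontrivial.

Adler and Cosares [1] used the resulting partition to solve LP problems with at most two nonzeros per column. Nakayama, Anazawa and Iwaki [11] refined it for columns with two nonzeros of opposite signs. They isolated a block $A_{21}$ of nontrivial columns in trivial rows, obtained seven categories, and judged triviality through cycles of a network with gains. Their classification suggests a question that we have not found in the literature: *which partition is typical, and how large must the gains be before nontrivial rows appear?*

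We review the closest results. If each column has one input, nontrivial rows exist exactly when there is a flow-generating cycle. On the complete digraph with gains uniform on $(0,\gamma)$, this is the random minimum mean cycle problem, whose asymptotics are due to Mathieu and Wilson [10] and Ding, Sun and Wilson [7].

With two or more inputs, cycles no longer decide triviality. One must instead minimize a spectral radius over all choices of one column per row; see Protasov [13]. The related growth rate of von Neumann's model has been studied on random instances by the non-rigorous replica and cavity methods [5, 6]. Extreme value laws are known to solve price recursions in two settings where the inputs are independent by construction. One is Oberfield's continuum of producers [12]. The other is the model of Brunet and Derrida [3] (see also [4]), in which the matrix is drawn afresh at each step. In one fixed finite matrix, however, the price of a row feeds back into its own inputs.

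We show that this feedback can be handled exactly. Below, $E_1,E_2,\ldots$ are independent exponential variables of mean one, and $\Gamma_k:=\Gamma(1-1/k)=\mathbb E E_1^{-1/k}$ for $k\ge2$. After the preliminaries in Section 2, Section 3 proves

(i) a replacement theorem: if the column families of different rows are independent, each family can be replaced by a single variable $E_j$ without changing the law of the set of trivial rows.

For processes in which each vertex is simply active or inactive, replacements of this kind go back to Sellke [14] and to Kempe, Kleinberg and Tardos [8]. Our theorem carries their idea over to real prices that may sustain one another cyclically. Section 4 derives

(ii) exact laws in a Poisson model with $k\ge2$ inputs per column, including
$$1/\gamma^*\overset{d}{=}E_1^{-1/k}+\cdots+E_m^{-1/k}$$
for the critical gain, together with the asymptotic size of $A_{21}$ at that gain.

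Section 5 treats finite matrices with i.i.d. columns and $k\ge2$. It gives

(iii) a discontinuous phase transition for arbitrary positive coefficients, located by a one-dimensional distributional inequality (apart from countably many column densities), and

(iv) an explicit threshold when the number of columns per row tends to infinity at any rate and the coefficients have a positive finite density at zero.

Section 6 concludes.

## 2. Preliminaries

Write $[m]:=\{1,\ldots,m\}$. For $j\in[m]$, let $\mathcal C_j$ be a countable family of nonzero vectors in $\mathbb R^m_+$. For a *gain* $\gamma>0$, let $A(\gamma)$ have the columns
$$\gamma e_j-a\qquad(j\in[m],\ a\in\mathcal C_j).$$
Row $j$ *owns* such a column, and the rows in the support of $a$ are its *inputs*. The matrix $A(\gamma)$ is pre-Leontief, and every pre-Leontief matrix has this form after column scaling. Vectors $x$ always have finite support. Clearly, a nontrivial row stays nontrivial when $\gamma$ increases.

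A *price vector* is an element $y\in(0,\infty]^m$, and $\operatorname{dom}y:=\{j:y_j<\infty\}$. With $0\cdot\infty=0$ and $\inf\emptyset=\infty$, put
$$F_j(y):=\inf_{a\in\mathcal C_j}a^\top y,\qquad H(y):=\sum_{j=1}^m 1/y_j.$$
The following lemma is a dual form of Veinott's partition theorem. We include a proof.

**Lemma 2.1.** *Row $i$ of $A(\gamma)$ is nontrivial if and only if there is a price vector $y$ with $i\in\operatorname{dom}y$ and $F_j(y)<\gamma y_j$ for all $j\in\operatorname{dom}y$.*

**Proof.** Given such a $y$, let $R:=\operatorname{dom}y$. For each $j\in R$, choose $a^j\in\mathcal C_j$ with $(a^j)^\top y<\gamma y_j$. These vectors are supported in $R$, and they form an $R\times R$ matrix $M$ of spectral radius less than $\gamma$. The weights $x:=(\gamma I-M)^{-1}\mathbf 1\ge0$ on the chosen columns make $A(\gamma)x$ the indicator vector of $R$.

Conversely, let $x$ show that row $i$ is nontrivial. Let $X_j$ be the total weight of the columns owned by $j$, so that $X_i>0$. When $X_j>0$, let $\bar a^j$ be the weighted average of their input vectors. Then $\sum_jX_j\bar a^j\le\gamma X$, strictly in component $i$. Hence each $\bar a^j$ is supported in $\{h:X_h>0\}$. On this set, $T_{hj}:=\bar a^j_hX_j/(\gamma X_h)$ is a substochastic matrix whose row $i$ has sum less than one.

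Let $R$ be the set of states from which $T$ can reach $i$. For $j\in R$, the vector $\bar a^j$ is supported in $R$. The restriction of $T$ to $R$ has spectral radius less than one, so $\bar M:=(\bar a^j_h)_{h,j\in R}$ has spectral radius less than $\gamma$. Put $y^\top:=\mathbf 1^\top(\gamma I-\bar M)^{-1}$ on $R$ and $y:=\infty$ elsewhere. Then $F_j(y)\le(\bar a^j)^\top y<\gamma y_j$ on $R$. □

**Lemma 2.2.** *If $A(\gamma)$ is Leontief, all its columns are nontrivial. If all rows of $A(\gamma')$ are trivial and $\gamma<\gamma'$, all columns of $A(\gamma)$ are trivial.*

**Proof.** For the first claim, add a large multiple of an $x\ge0$ with $A(\gamma)x>0$ to a unit vector. For the second, a nonzero $x\ge0$ with $A(\gamma)x\ge0$ would make $A(\gamma')x$ nonnegative and nonzero. □

## 3. Replacement of the Columns of a Row

### 3.1. Random conditions

Let $V$ be a finite set and $\Omega:=(\mathbb Q_{>0}\cup\{\infty\})^V$, a countable set. For $j\in V$, a *$j$-condition* is a set $S_j\subseteq\{y\in\Omega:y_j<\infty\}$ that is invariant under positive rational scaling and satisfies
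$$y\in S_j,\quad z\le y,\quad z_j=y_j\quad\Longrightarrow\quad z\in S_j.$$
Given $S=(S_j)_{j\in V}$, call $y$ *admissible* if $y\in S_j$ for all $j\in\operatorname{dom}y$. Let $N(S)$ be the union of the domains of the admissible vectors. The componentwise minimum $y\wedge z$ of two admissible vectors is admissible, so $N(S)$ is itself such a domain.

**Theorem 3.1.** *Let $S$ and $S'$ each consist of independent random $j$-conditions, $j\in V$. If $\mathbb P(y\in S_j)=\mathbb P(y\in S_j')$ for every $j$ and every $y\in\Omega$, then $N(S)$ and $N(S')$ have the same law.*

**Proof.** We replace one condition at a time. Thus it suffices to fix $S_j$ for all $j\ne i$, and to show that the law of $N(S)$ depends on $S_i$ only through the numbers $\mathbb P(y\in S_i)$.

Let $Y$ be the set of $y$ such that $y\in S_j$ for all $j\in\operatorname{dom}y\setminus\{i\}$. It is closed under rational scaling and under $\wedge$. Define
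$$N_0:=\bigcup_{y\in Y,\ y_i=\infty}\operatorname{dom}y,\qquad N_1:=\bigcup_{y\in Y}\operatorname{dom}y,\qquad Y_1:=\{y\in Y:y_i=1\}.$$
These sets do not depend on $S_i$. Let $B$ be the event $Y_1\cap S_i\ne\emptyset$.

Outside $B$, every admissible vector has $y_i=\infty$, so $N(S)=N_0$. On $B$, take $y\in Y_1\cap S_i$. For any $z\in Y$ and any rational $\lambda$ with $\lambda z_i\ge1$, the vector $y\wedge\lambda z$ lies in $Y_1\cap S_i$. It is therefore admissible, and its domain contains that of $z$. Hence $N(S)=N_1$ on $B$.

If $Y_1$ is empty, then so is $B$. Otherwise enumerate $Y_1$ as $y^1,y^2,\ldots$ and put $z^r:=y^1\wedge\cdots\wedge y^r\in Y_1$. The events $\{z^r\in S_i\}$ increase to $B$, so $\mathbb P(B)=\lim_r\mathbb P(z^r\in S_i)$. □

### 3.2. One exponential variable per row

Suppose that $\mathcal C_1,\ldots,\mathcal C_m$ are random and independent. Define
$$\Lambda_j(y,t):=-\log\mathbb P(F_j(y)\ge t).$$
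If $\mathcal C_j$ is a Poisson process, this is the expected number of $a\in\mathcal C_j$ with $a^\top y<t$. Call a price vector *$E$-admissible* if
$$E_j<\Lambda_j(y,\gamma y_j)\qquad(j\in\operatorname{dom}y).\tag{3.1}$$
Let $\bar N$ be the largest domain of an $E$-admissible vector.

**Corollary 3.1.** *The set of nontrivial rows of $A(\gamma)$ has the same law as $\bar N$.*

**Proof.** The inequalities $F_j(y)<\gamma y_j$ and $E_j<\Lambda_j(y,\gamma y_j)$ both define $j$-conditions, and they have the same probability for each $y$. Both are stable under small changes of the finite components of $y$; for the second, use Fatou's lemma. So nothing is lost by restricting to rational prices. Apply Lemma 2.1 and Theorem 3.1. □

**Lemma 3.1.** *If some $z\in(0,\infty)^m$ satisfies $E_j\ge\Lambda_j(z,\gamma z_j)$ for all $j$, then $\bar N=\emptyset$.*

**Proof.** Otherwise, scale an $E$-admissible $y$ with nonempty domain so that $y\ge z$ and $y_j=z_j$ for some $j$. Then $E_j<\Lambda_j(y,\gamma y_j)\le\Lambda_j(z,\gamma z_j)$, a contradiction. □

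## 4. An Exactly Solvable Model

### 4.1. The critical gain

Fix $k\ge2$. For every owner $j$ and every $J=(J_1,\ldots,J_k)\in[m]^k$, take an independent Poisson process of constant intensity $k!$ on $(0,\infty)^k$. Each point $\xi$ contributes the vector $\sum_l\xi_le_{J_l}$ to $\mathcal C_j$. We call this the *homogeneous model*. A different constant intensity would only rescale $\gamma$.

The simplex $\{\xi:\sum_l\xi_ly_{J_l}<t\}$ has volume $t^k/(k!\prod_ly_{J_l})$. Summing over $J$ gives
$$\Lambda_j(y,t)=(tH(y))^k.\tag{4.1}$$
From now on, $W_j:=E_j^{1/k}$ and $W:=(W_1,\ldots,W_m)$.

**Theorem 4.1.** *In the homogeneous model, there is almost surely a number $\gamma^*\in(0,\infty)$ such that all rows and columns of $A(\gamma)$ are trivial for $\gamma<\gamma^*$ and nontrivial for $\gamma>\gamma^*$. For every $m$,*
$$1/\gamma^*\overset{d}{=}\sum_{j=1}^mE_j^{-1/k},\qquad\text{and hence}\qquad\mathbb E[1/\gamma^*]=m\,\Gamma(1-1/k).$$

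**Proof.** By (4.1), $\Lambda_j(W,\gamma W_j)=(\gamma H(W))^kE_j$. If $\gamma H(W)>1$, then $W$ is $E$-admissible and $\bar N=[m]$. Otherwise $\bar N=\emptyset$ by Lemma 3.1.

By Corollary 3.1, $A(\gamma)$ is therefore Leontief with probability $\mathbb P(\gamma H(W)>1)$, and otherwise almost surely has no nontrivial row. Apply this to all rational $\gamma$, and put $\gamma^*:=\inf\{\gamma:A(\gamma)\text{ is Leontief}\}$. Monotonicity and Lemma 2.2 finish the proof. □

**Remark** By Lemma 2.1, $\gamma^*$ is the infimum of the spectral radii of the matrices whose $j$th column belongs to $\mathcal C_j$. Its fluctuations now follow from the classical theory of sums. For $k\ge3$, $1/\gamma^*$ is asymptotically normal with variance $m(\Gamma(1-2/k)-\Gamma_k^2)$. For $k=2$, $(1/\gamma^*-m\sqrt\pi)/\sqrt{m\log m}$ is asymptotically standard normal.

### 4.2. The partition at the critical gain

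At $\gamma^*$ itself, the matrix has the shape $(A_{21}\ A_{22})$ of Category VI in [11]. To describe it, put
$$\varphi(\beta):=1-\mathbb E\exp\bigl(-k\beta E_1^{-1/k}/\Gamma_k\bigr).$$
This function is strictly concave, with $\varphi(0)=0$, $\varphi'(0)=k>1$ and $\varphi(1)<1$. So it has a unique fixed point $\beta_k\in(0,1)$.

**Theorem 4.2.** *In the homogeneous model, all rows of $A(\gamma^*)$ are almost surely trivial. The number of its nontrivial columns, divided by $m$, converges in probability to $\beta_k$ as $m\to\infty$.*

**Proof.** A *selection* consists of one point $(J_{jl},\xi_{jl})_{l\le k}$ for each owner $j$; write $a^j$ for its input vector. Its digraph has the arcs $j\to J_{jl}$. A *closed class* is a strong component that no arc leaves. Call a selection *critical* if it has exactly one closed class $C$ and there are $r>0$ and $w\in(0,\infty)^m$ with
$$(a^j)^\top w=rw_j=F_j(w)\qquad(j\in[m]).\tag{4.2}$$
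The matrix $P_{ji}:=a^j_iw_i/(rw_j)$ is then stochastic, and its eigenvalue $1$ is simple. Thus the first equality in (4.2) determines $r$, and it determines $w$ up to scale. We normalize by $rH(w)=1$, so that $\pi_i:=r/w_i$ is a probability vector.

*Step 1: the expected number of critical selections is one.* By the Mecke formula [9], we may integrate the selected points against their intensity, adding them to an independent copy of the process. By (4.1), the second equality in (4.2) then holds for all $j$ with probability $\exp(-\sum_jw_j^k)$.

Fix indices $J_{jl}$ with one closed class. For $v\in(0,\infty)^{mk}$, put
$$w_j=\sum_lv_{jl},\qquad\pi_i=\frac{1}{w_iH(w)},\qquad\xi_{jl}=v_{jl}\,\pi_{J_{jl}}.$$
The map $v\mapsto\xi$ is a smooth bijection onto the set of coefficients for which the first equality in (4.2) is solvable. Moreover, $P_{ji}=\sum_{l:J_{jl}=i}v_{jl}/w_j$. We have
$$d\log\xi_{jl}=d\log v_{jl}+d\log\pi_{J_{jl}},\qquad d\log\pi=(\mathbf 1\pi^\top-I)\,d\log w,$$
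and $d\log w_j=\sum_l(v_{jl}/w_j)\,d\log v_{jl}$. Since $\det(I+XY)=\det(I+YX)$ and $P\mathbf 1=\mathbf 1$, the Jacobian equals
$$D\prod_{j,l}\pi_{J_{jl}},\qquad\text{where }D:=\det(I-P+\mathbf 1\pi^\top).$$

Adding $\mathbf 1\pi^\top$ changes one zero eigenvalue of $I-P$ to $1$ and keeps the others. Hence $D$ is the sum of the principal minors of order $m-1$ of $I-P$. By the matrix-tree theorem, the minor omitting $i$ is the probability that arcs drawn independently from the other rows of $P$ form a tree directed to $i$. So $0\le D\le|C|$, and $D=0$ for indices with more than one closed class.

Define a probability law $\mathbb Q$ as follows. The vectors $(v_{jl})_{l\le k}$ are independent with density $k!\exp(-w_j^k)$, so that $w\overset d=W$. Given $v$, the indices $J_{jl}$ are independent with law $\pi$. We have shown that critical selections have intensity $D\,d\mathbb Q$. Given $v$, the rows of $P$ are independent under $\mathbb Q$ with mean $\pi^\top$. By multilinearity,
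$$\mathbb E_{\mathbb Q}[D\mid v]=\det I=1.\tag{4.3}$$

*Step 2: there is exactly one critical selection.* The Mecke formula also shows that, almost surely, no unselected $a\in\mathcal C_j$ has $a^\top w=rw_j$ for a critical selection. Consider two critical selections, with data $(a^j,w,r)$ and $(a'^j,w',r')$. Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $w'_j/w_j$. At a minimizing index and at a maximizing index, respectively,
$$r'w'_j=(a'^j)^\top w'\ge\lambda_-(a'^j)^\top w\ge rw'_j,\qquad r'w'_j\le(a^j)^\top w'\le\lambda_+(a^j)^\top w=rw'_j.$$
So $r=r'$, and equality holds throughout. In particular, the two selections agree at minimizing indices. It follows that neither the minimizing set nor the maximizing set is left by an arc of the first selection. Both sets therefore contain $C$. Hence $w'$ is a multiple of $w$, and the selections coincide. With Step 1, there is almost surely exactly one critical selection, and its law is $D\,d\mathbb Q$.

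We have $w^\top A(r)\le0$, with equality exactly on the selected columns. Thus $x\ge0$ and $A(r)x\ge0$ force $A(r)x=0$, with $x$ supported on the selection. For such $x$, the equation $A(r)x=0$ says that $(x_jw_j)_j$ is stationary for $P$. So all rows of $A(r)$ are trivial, and exactly $|C|$ columns are nontrivial. By Lemma 2.1, $A(\gamma)$ is Leontief for $\gamma>r$. Hence $r=\gamma^*$.

*Step 3: the size of $C$.* By (4.3), $w$ has the law of $W$. We realize it through one infinite sequence $(E_j)$ and condition on it. Let $R_i$ be the set reachable from $i$. Since $D\le|C|$, and $R_i=C$ for $i\in C$,
$$\mathbb P(|C|=s\mid w)\le\sum_i\mathbb Q(|R_i|=s\mid w).\tag{4.4}$$
The law of large numbers gives two facts almost surely.

(a) The averages $m^{-1}\sum_j(m\pi_j)^{5/3}$ are bounded. By Hölder's inequality, there is then a $K$ such that every set of size $s$ has $\pi$-mass at most $K(s/m)^{2/5}$.

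(b) We have $m^{-1}\sum_j(1-(1-\pi_j)^{ks})=\varphi(s/m)+o(1)$. By monotonicity in $s$, this holds uniformly for $s\le m$.

Explore $R_i$ by reading successive out-neighbours from an i.i.d. sequence with law $\pi$. If $|R_i|=s$, then the first $ks$ terms contain exactly $s-1$ distinct values other than $i$.

For $s=1$, the right side of (4.4) is $\sum_i\pi_i^k=o(1)$. Choose $\delta>0$ with $2^kK\delta^{2/5}\le1/2$. For $2\le s\le\delta m$, at least $s+1$ of the $ks$ terms fall in the set already seen. By (a),
$$\mathbb Q(|R_i|=s\mid w)\le\bigl(2^kK(s/m)^{2/5}\bigr)^{s+1}.$$
The sum of these bounds over $s$ and $i$ is $O(m^{-1/5})$.

Finally, let $s>\delta m$ and $|s/m-\beta_k|>\varepsilon$. By (b), the number of distinct values must then deviate from its mean by a constant times $m$. The bounded differences inequality makes this exponentially unlikely. Summing (4.4) and using dominated convergence proves the theorem. □

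### 4.3. The optimal value of the LP problem

In this subsection, $k\ge1$ and $\gamma=1$. For each $j$ and $J\in[m]^k$, take an independent Poisson process of points $(c,\xi)\in(0,\infty)^{k+1}$ with intensity $(k+1)!$. The column is formed from $\xi$ as before, and $c$ is its cost.

**Theorem 4.3.** *In this model, there is almost surely a vector $y^*$ such that*
$$\min\{c^\top x:A(1)x=b,\ x\ge0\}=b^\top y^*\qquad\text{for all }b\ge0.$$
*For every $m$,*
$$(y_j^*)_{j\le m}\overset d=\bigl(E_j^{1/(k+1)}Z^{-k}\bigr)_{j\le m},\qquad\text{where }Z:=\sum_{i=1}^mE_i^{-1/(k+1)}.$$

**Proof.** For $y\in(0,\infty)^m$, let $\hat F_j(y)$ be the minimum of $c+a^\top y$ over the columns owned by $j$. The minimum is attained, and $\hat F$ is monotone and concave, hence continuous.

Only finitely many columns have both $c<1$ and $\sum_l\xi_l<1$. So $\hat F(\varepsilon\mathbf 1)\ge\varepsilon\mathbf 1$ for small $\varepsilon$. Every row owns a column with $\sum_l\xi_l<1$, so $\hat F(K\mathbf 1)\le K\mathbf 1$ for large $K$. Iteration from $K\mathbf 1$ therefore converges to a positive fixed point $y^*$, which is dual feasible. The minimizing input vectors form a matrix $M$ with $M^\top y^*<y^*$. Thus $x=(I-M)^{-1}b$ is feasible with cost $b^\top y^*$, which proves the first claim.

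Since the costs are positive, $\hat F(\lambda y^*)<\lambda y^*$ for $\lambda>1$. Conversely, $\hat F(y)<y$ implies $y^*<y$. Indeed, if $\lambda:=\max_jy^*_j/y_j\ge1$ is attained at $j$, then $y_j^*\le\hat F_j(\lambda y)\le\lambda\hat F_j(y)<y_j^*$, a contradiction.

Fix $t\in(0,\infty)^m$. Add an index $0$ with the deterministic $0$-condition "$y_j<t_jy_0$ for all $j\in[m]$". For $j\in[m]$, take the condition "$cy_0+a^\top y<y_j$ for some column owned by $j$". By the preceding paragraph, $0\in N(S)$ if and only if $y^*<t$.

By Theorem 3.1 and the volume computation leading to (4.1), we may replace the $j$th condition by $E_j<y_j^{k+1}H(y)^k/y_0$. Normalizing $y_0=1$, this reads
$$1/y_j<E_j^{-1/(k+1)}H(y)^{k/(k+1)}\qquad(j\in[m]).\tag{4.5}$$
Summation gives $H(y)<Z^{k+1}$, and therefore $y_j>\bar y_j:=E_j^{1/(k+1)}Z^{-k}$. Conversely, $\lambda\bar y$ satisfies (4.5) for every $\lambda>1$. So $\mathbb P(y^*<t)=\mathbb P(\bar y<t)$ for all $t$. □

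**Remark** For $k=1$, this is the uncapacitated generalized minimum cost flow problem of [11], with loops and parallel edges allowed. With unit demands, the optimal cost has the law of $\sum_jE_j^{1/2}\big/\sum_jE_j^{-1/2}$, which tends to $1/2$.

## 5. Matrices with Independent Columns

Fix $k\ge2$ and any probability law $\nu$ on $(0,\infty)$. In the *i.i.d. model*, each row owns a Poisson($\alpha$) number of columns. Each column has input vector $\sum_{l\le k}\xi_le_{J_l}$, where the $J_l$ are uniform on $[m]$ and the $\xi_l$ have law $\nu$. All these variables are independent. "With high probability" refers to $m\to\infty$.

For a law $\mu$ on $[0,\infty]$, put
$$G_\mu(t):=\mathbb P(\xi_1Y_1+\cdots+\xi_kY_k<t),$$
where the $Y_l$ are further independent variables with law $\mu$. If $\mu_y$ denotes the empirical law of the components of $y$, then $\Lambda_j(y,t)=\alpha G_{\mu_y}(t)$. Write $Q:=|\bar N|/m$.

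**Lemma 5.1.** *We have $\bar N=\{j:E_j<\alpha Q^k\}$.*

**Proof.** Let $y$ be $E$-admissible with domain $\bar N$. Then $G_{\mu_y}(t)$ increases to $Q^k$ as $t\to\infty$, which gives one inclusion. Suppose that $j\notin\bar N$ and $E_j<\alpha Q^k$. Lowering $y_j$ to a large finite value then preserves (3.1), contradicting the maximality of $\bar N$. □

### 5.1. A bounded number of columns per row

Call $(\alpha,\gamma)$ *viable* if some law $\mu$ on $(0,\infty]$, not concentrated at $\infty$, satisfies
$$\mu((0,t))\le1-\exp(-\alpha G_\mu(\gamma t))\qquad(t>0).\tag{5.1}$$
This is the inequality form of a recursive distributional equation in the sense of [2]. Put
$$\gamma_c(\alpha):=\inf\{\gamma:(\alpha,\gamma)\text{ is viable}\}.$$
This function is nonincreasing, so $\gamma_c(\alpha-)=\gamma_c(\alpha)$ for all but countably many $\alpha$.

The function $\psi(q):=-q^{-k}\log(1-q)=\sum_{r\ge1}q^{r-k}/r$ is strictly convex on $(0,1)$ and tends to infinity at both ends. Let $\alpha_k:=\min\psi$. For $\alpha>\alpha_k$, let $q(\alpha)$ be the largest root of $q=1-e^{-\alpha q^k}$. Letting $t\to\infty$ in (5.1) shows that
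$$p:=\mu((0,\infty))\quad\text{satisfies}\quad\psi(p)\le\alpha.\tag{5.2}$$
In particular, $\gamma_c(\alpha)=\infty$ for $\alpha<\alpha_k$.

**Proposition 5.1.** *If $\alpha>\alpha_k$, then $0<\gamma_c(\alpha)<\infty$.*

**Proof.** Choose $q$ with $\psi(q)=\alpha_k$, and $L$ with $\alpha\nu((0,L])^k\ge\alpha_k$. The law with mass $q$ at $1$ and mass $1-q$ at $\infty$ shows that $(\alpha,kL)$ is viable.

Next, choose $\delta>0$ with $\alpha(2\delta)^k<\delta$. Any $\mu$ showing viability has $p\le\alpha p^k$, so $p>\delta$. Scale it so that $\mu((0,1))\le\delta\le\mu((0,1])$. Letting $t\downarrow1$ in (5.1) gives $\delta\le\alpha(\delta+\nu((0,\gamma]))^k$. Hence $\nu((0,\gamma])>\delta$, which bounds $\gamma$ away from zero. □

**Theorem 5.1.** *Consider the i.i.d. model with $k\ge2$, and with $\nu$, $\alpha$ and $\gamma$ fixed.*

(i) *If $\gamma<\gamma_c(\alpha)$, then with high probability all rows and columns of $A(\gamma)$ are trivial.*

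(ii) *If $\gamma>\gamma_c(\alpha-)$, then the fraction of nontrivial rows converges in probability to $q(\alpha)$.*

**Proof.** By Corollary 3.1, we may study $\bar N$. We use one sequence $(E_j)$ for all $m$.

(i) By Lemma 2.2, applied with a slightly larger gain, it suffices to treat the rows. Choose $\delta\in(0,1)$ with $e\alpha\delta^{k-1}\le1/2$. By Lemma 5.1,
$$\mathbb P(1\le|\bar N|\le\delta m)\le\sum_{1\le s\le\delta m}\binom ms\bigl(\alpha(s/m)^k\bigr)^s\le\sum_{1\le s\le\delta m}\bigl(e\alpha(s/m)^{k-1}\bigr)^s\to0.$$
Suppose that $\mathbb P(\bar N\ne\emptyset)$ does not tend to zero. Then, with positive probability, $Q>\delta$ for infinitely many $m$. Fix such an outcome for which the Glivenko–Cantelli theorem holds for $(E_j)$.

For these $m$, take an $E$-admissible $y$ with domain $\bar N$, scaled so that its $\lceil\delta m\rceil$th smallest component is $1$. By (3.1),
$$\mu_y([0,t))\le1-\exp(-\alpha G_{\mu_y}(\gamma t))+o(1).$$
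Along a subsequence, $\mu_y$ converges weakly on $[0,\infty]$ to a law $\mu$ with $\mu([0,1))\le\delta\le\mu([0,1])$. The sum $\sum_l\xi_lY_l$ is continuous on $(0,\infty)^k\times[0,\infty]^k$. The portmanteau theorem therefore gives
$$\mu([0,t))\le1-\exp\Bigl(-\alpha\,\mathbb P\bigl(\textstyle\sum_l\xi_lY_l\le\gamma t\bigr)\Bigr).$$
Letting $t\downarrow0$ yields $\mu(\{0\})\le\alpha\mu(\{0\})^k$. Since $\mu(\{0\})\le\delta$, this forces $\mu(\{0\})=0$. Taking left limits in $t$ now gives (5.1), contradicting $\gamma<\gamma_c(\alpha)$.

(ii) Let $\mu$ show that $(\alpha',\gamma')$ is viable, where $\alpha'<\alpha$ and $\gamma'<\gamma$. With $g(t):=G_\mu(\gamma t)$, we have
$$\mu((0,t])\le\mu((0,t\gamma/\gamma'))\le1-e^{-\alpha'g(t)}.\tag{5.3}$$
Obtain $\mu^\eta$ from $\mu$ by moving its lowest mass $\eta$ to $\infty$. We claim that, for all small $\eta>0$,
$$\mu^\eta((0,t])+\eta/2\le1-\exp(-\alpha G_{\mu^\eta}(\gamma t))\quad\text{whenever }\mu^\eta((0,t])>0.\tag{5.4}$$

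Put $h(t):=\mathbb P(\xi_1Y_1<\gamma t)$, with $Y_1$ of law $\mu$. The move destroys the event $\sum_l\xi_lY_l<\gamma t$ only if one $Y_l$ is moved while the other terms are less than $\gamma t$. Since $k\ge2$, we get $G_{\mu^\eta}(\gamma t)\ge g(t)-k\eta h(t)$. So the right side of (5.4) is at least
$$1-e^{-\alpha g(t)}-\alpha k\eta h(t),$$
while its left side equals $\mu((0,t])-\eta/2$.

Choose $t_1>0$ with $\alpha kh(t_1)\le1/2$. For $t\le t_1$, the claim follows from (5.3). Every other relevant $t$ is at least $t_2:=\max\{t_1,\inf\operatorname{supp}\mu\}$, and $g(t_2)>0$ by the second inequality in (5.3). Hence $e^{-\alpha'g(t)}-e^{-\alpha g(t)}$ is bounded below by some $c_0>0$ for $t\ge t_2$. The claim follows once $\alpha k\eta\le c_0$.

Put $U_j:=1-e^{-E_j}$ and $y_j:=\inf\{t:\mu^\eta((0,t])\ge U_j\}$. The $y_j$ are i.i.d. with law $\mu^\eta$, and $0<U_j\le\mu^\eta((0,y_j])$ when $y_j$ is finite. Exchanging the $Y_l$ one at a time bounds $\sup_t|G_{\mu_y}(t)-G_{\mu^\eta}(t)|$ by $k$ times the Kolmogorov distance between $\mu_y$ and $\mu^\eta$. This distance tends to zero almost surely. By (5.4), $y$ is $E$-admissible for all large $m$. Thus $\liminf Q\ge p-\eta$ almost surely, where $p:=\mu((0,\infty))$.

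By (5.2), $\psi(p)\le\alpha'$, so we may take $\eta$ with $\psi(p-\eta)<\alpha$. By Lemma 5.1 and the Glivenko–Cantelli theorem, every limit point of $Q$ solves $q=1-e^{-\alpha q^k}$. By convexity of $\psi$, the only solution with $q\ge p-\eta$ is $q(\alpha)$. □

Thus, in the limit, the fraction of nontrivial rows jumps at once to its final value. Increasing the gain further does not change it.

### 5.2. An unbounded number of columns per row

The constant of Theorem 4.1 does not depend on the details of the model.

**Theorem 5.2.** *Consider the i.i.d. model with $k\ge2$. Suppose that $\nu((0,t])/t\to\kappa\in(0,\infty)$ as $t\downarrow0$, and that $\alpha=\alpha(m)\to\infty$. Put*
$$\gamma_0:=\frac{(k!/\alpha)^{1/k}}{\kappa\,\Gamma(1-1/k)}.$$
*Then the following hold for each fixed $\varepsilon\in(0,1)$.*

(i) *With high probability, all rows and columns of $A((1-\varepsilon)\gamma_0)$ are trivial.*

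(ii) *The fraction of nontrivial rows of $A((1+\varepsilon)\gamma_0)$ tends to one in probability. If also $\alpha-\log m\to+\infty$, this matrix is Leontief with high probability.*

**Proof.** As $s\downarrow0$, the measures $\nu(s\,\cdot)/s$ converge vaguely on $[0,\infty)$ to $\kappa$ times Lebesgue measure. So, for fixed $\eta>0$ and as $t\downarrow0$,
$$\mathbb P\Bigl(\sum_l\xi_lu_l<t\Bigr)=(1+o(1))\frac{(\kappa t)^k}{k!\prod_lu_l}\qquad\text{uniformly over }u_1,\ldots,u_k\ge\eta.$$
For arbitrary $u_l>0$, this probability is at most $(\kappa't)^k/\prod_lu_l$, where $\kappa':=\sup_s\nu((0,s])/s<\infty$.

For a price vector $z$, put $h:=H(z)/m$ and $h_\eta:=m^{-1}\sum_{j:z_j<\eta}1/z_j$. Averaging over the input rows gives
$$(1-o(1))\frac{\kappa^k(h-h_\eta)^k}{k!}\le\frac{G_{\mu_z}(t)}{t^k}\le(1+o(1))\frac{\kappa^kh^k}{k!}+k\kappa'^kh_\eta h^{k-1}.\tag{5.5}$$

Fix $K>\eta$, and let $z_j:=W_j$ when $W_j\le K$. Set the other components equal to $K$ in case (i), and to $\infty$ in case (ii). By the law of large numbers, $h$ tends to a limit within $1/K$ of $\Gamma_k$, and $h_\eta$ tends to $\mathbb E[W_1^{-1};W_1<\eta]$. The latter is small for small $\eta$, because $k\ge2$. Also $\gamma K\to0$ for $\gamma=(1\pm\varepsilon)\gamma_0$. Hence, for large $K$ and small $\eta$, (5.5) shows that with high probability
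$$\frac{\alpha G_{\mu_z}(\gamma z_j)}{z_j^k}\quad\text{is as close as we wish to}\quad(\gamma/\gamma_0)^k,\quad\text{for all }j\in\operatorname{dom}z.$$

In case (i), we obtain $\Lambda_j(z,\gamma z_j)\le z_j^k\le E_j$ for all $j$. So $\bar N=\emptyset$ by Lemma 3.1. The claim about columns follows from Lemma 2.2 and the same statement for $\varepsilon/2$.

In case (ii), $z$ is $E$-admissible. So $Q\ge1-e^{-K^k}-o(1)$ with high probability, and $K$ can be arbitrarily large.

Finally, let $\omega:=\alpha-\log m\to\infty$. With high probability, we have $Q^k\ge1/2$, at most $m^{2/3}$ of the $E_j$ exceed $\frac12\log m$, and $\max_jE_j<\log m+\omega/2$. Lemma 5.1 first gives $Q\ge1-m^{-1/3}$. Then $\alpha Q^k\ge\log m+\omega/2$ for large $m$, and the same lemma gives $Q=1$. Corollary 3.1 transfers these conclusions to the matrix. □

The condition $\alpha-\log m\to+\infty$ is necessary for the last claim, since every row of a Leontief matrix must own a column.

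## 6. Conclusion

We asked which Veinott partition a random pre-Leontief matrix has. When different rows own independent column families, the law of the trivial rows depends only on the probabilities that each row has a profitable column at each fixed price vector. This gave exact formulas for the critical gain and the LP optimum in the Poisson models, and sharp thresholds for i.i.d. columns with at least two inputs. In the homogeneous model, the block $A_{21}$ of [11] occurs at exactly one gain, where it has about $\beta_km$ columns.

Two questions remain open here. We have not proved that $\gamma_c$ is continuous on $(\alpha_k,\infty)$, which would remove the countable exception in Theorem 5.1. Also, Section 5 uses $k\ge2$ in an essential way; for one input, [7, 10] show that short cycles can lead to different behaviour.
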